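# Provable Meta-Learning with Adapters of Unknown Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning with low-rank adaptation (LoRA-ML) trains a shared base model together with one adapter per task. In the $d$-dimensional linear model of Block et al., three tasks determine the base if the adapters have exactly the true rank $k$ and $k\le d/3$. One extra column destroys this guarantee. We ask whether weight decay can replace the rank constraint altogether. For symmetric adapters of unrestricted width, vanishing weight decay recovers the base exactly when the task subspaces are *antidistinguishable*, a notion from quantum information. For $T$ Gaussian tasks we then find sharp thresholds as $T$ grows. The largest recoverable ratio $k/d$ is $1-(1+o(1))\sqrt{1/T}$ when the rank is known, and $1-(1+o(1))\sqrt{2/T}$ under weight decay. For the usual two-factor adapters, the weight-decay threshold has a different exponent and equals $1-(1+o(1))(9\pi^2/(64T))^{1/3}$.

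## 1 Introduction

Low-rank adaptation [Hu+22] specializes a model by adding a thin matrix product to its weights. Block, Srinivasan, Collins, Mokhtari and Shakkottai [BSC+24] study how to prepare a model for this step. Their LoRA-ML objective fits a base matrix and $T$ adapters jointly. When the tasks are independent rank-$k$ perturbations of a matrix $A^*\in\mathbb R^{d\times d}$, with $T\ge3$ and $d\ge3k$, they prove that its global minimizers return $A^*$.

This result gives the learner the value of $k$. With wider adapters, part of the base can be copied into every adapter at no cost, and more tasks do not help. Since adapter width is a hyperparameter, we ask:

*Can LoRA-ML find the base with no rank constraint, using only weight decay on the adapters? How large can the true rank then be?*

**Contributions.**

- For symmetric adapters, we characterize recovery exactly (Theorem 3.2). We give a sufficient overlap condition with an optimal constant and a noise bound (Theorem 3.3). Three Gaussian tasks still suffice when $k\le d/200$ (Corollary 1).
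- Our main results are sharp thresholds for Gaussian tasks, valid for large $T$ uniformly over $d\ge T$. In particular, a number of tasks independent of $d$ suffices even when $k=0.99d$.

| Retraining scheme | Critical value of $1-k/d$ | Result |
|---|---|---|
| Symmetric adapters, known rank | $\sqrt{1/T}$ | Theorem 3.1 |
| Symmetric adapters, weight decay | $\sqrt{2/T}$ | Theorem 3.4 |
| Two-factor adapters, weight decay | $(9\pi^2/(64T))^{1/3}$ | Theorem 3.5 |

All proofs appear in Appendix A.

### 1.1 Related Work

The closest work is [BSC+24]. Horwitz et al. [HKH24] recover base weights from several LoRA models empirically. Identifiability in other models with shared and individual components is studied in [SFK24, HCF26].

Antidistinguishability was introduced in [CFS02], and its semidefinite formulation is due to [BJOP14]. The recovery criterion of Theorem 3.2 identifies the limit of LoRA-ML with that program. For $k=1$, the fact that our overlap condition implies antidistinguishability follows from [JRS23, Theorem 5.1]. For $k=d-1$, antidistinguishability amounts to scalability of a frame [CKO+14].

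Technically, the nearest results concern ellipsoid fitting. Bandeira and Maillard [BM25] found its approximate threshold by Gaussian comparison, and the exact threshold was established in [MW26, CPTX26, KS26]. From Misiakiewicz and Wen [MW26] we take the idea of conditioning on a spectral head and comparing only the bulk. Ellipsoid fitting has order $d^2$ independent scalar constraints. Here there may be only a bounded number of independent constraints, each a matrix inequality of size proportional to $d$. All errors must therefore be controlled in terms of $T$ alone. We also use the interpolation method of [Cha05, NPV14], Gordon's inequality [Gor88], and a dyadic argument in the style of [FKS89].

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The symmetric $d\times d$ matrices form $\mathbb S^d$. The positive and negative parts of $Y\in\mathbb S^d$ are $Y_\pm\succeq0$. For a projector $P$, we put $P^\perp=I-P$.

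## 2 Retraining Schemes

Task $t\in[T]$ has regression matrix $M_t=A^*+R_t$, where $A^*$ is arbitrary and $R_t$ has rank $k$, with $1\le k<d$. With isotropic inputs, the normalized excess population loss of a matrix $M$ on this task is $\frac12\|M_t-M\|_F^2$.

### 2.1 Symmetric Adapters

In the model of [BSC+24], $R_t=U_t^*U_t^{*\top}$ with $U_t^*\in\mathbb R^{d\times k}$. For adapters $U_t\in\mathbb R^{d\times r}$ of width $r\ge k$, we consider

$$\mathcal L_\lambda(A,U)=\frac12\sum_{t}\|M_t-A-U_tU_t^\top\|_F^2+\lambda\sum_t\|U_t\|_F^2. \tag{1}$$

Their objective is the case $r=k$, $\lambda=0$. If $r>k$ and $\lambda=0$, every base $A^*-vv^\top$ attains zero loss, because $v$ can be appended to each $U_t^*$.

### 2.2 Two-Factor Adapters

In the two-factor model, $R_t=Q_t^*V_t^{*\top}$ with $Q_t^*,V_t^*\in\mathbb R^{d\times k}$. For $Q_t,V_t\in\mathbb R^{d\times r}$, the objective is

$$\frac12\sum_t\|M_t-A-Q_tV_t^\top\|_F^2+\frac\lambda2\sum_t\big(\|Q_t\|_F^2+\|V_t\|_F^2\big). \tag{2}$$

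In either model, the tasks are *Gaussian* if all entries of the true factors are independent standard normals. We say that **weight decay recovers $A^*$ at width $r$** if $\hat A_\lambda\to A^*$ as $\lambda\downarrow0$, for every choice of global minimizers. At full width $r=d$, the objective uses no information about $k$.

## 3 Main Results

### 3.1 Limits of Retraining with Known Rank

We first establish a benchmark.

**Theorem 3.1.** *For each $\varepsilon\in(0,0.1]$ there is $T_0$ such that the following holds almost surely for symmetric Gaussian tasks with $d\ge T\ge T_0$. Take $r=k$ and $\lambda=0$ in (1).*

1. *If $1-k/d\ge(1+\varepsilon)/\sqrt T$, every global minimizer has $A=A^*$.*
2. *If $1-k/d\le(1-\varepsilon)/\sqrt T$, infinitely many bases attain zero loss.*

### 3.2 Results for Symmetric Adapters

#### 3.2.1 Landscape and Global Minima of (1)

The tasks are **antidistinguishable** if there are matrices $S_t$ with

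$$S_t\succeq0,\qquad S_tR_t=0,\qquad \sum_tS_t=I. \tag{3}$$

In quantum language, $(S_t)$ is a measurement whose outcome $t$ rules out state $t$. The condition depends only on the subspaces $\operatorname{im}R_t$, and it persists when tasks are added.

**Theorem 3.2.** *If the tasks are antidistinguishable, weight decay recovers $A^*$ at every width $r\ge k$. For $r\ge\min\{d,kT\}$ the converse holds as well. At these widths, for arbitrary tasks and every $\lambda>0$, each second-order stationary point of (1) is a global minimizer.*

Let $P_t$ project onto $\operatorname{im}R_t$, and define the overlap $\mu=\|\frac1T\sum_tP_t\|$. The next result allows errors in the task matrices and needs no bound on the singular values of the $R_t$.

**Theorem 3.3.** *Suppose $\mu<1/2$. Replace each $M_t$ in (1) by $M_t+\Delta_t$, where $\frac1T\sum_t\|\Delta_t\|_F^2\le\lambda^2d$ and $\lambda>0$. At every width $r\ge k$, every global minimizer satisfies*

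$$\|\hat A-A^*\|_*\le\frac{8\lambda d}{1-2\mu}.$$

*In particular, the tasks are antidistinguishable. This last conclusion fails if $1/2$ is replaced by any larger constant.*

**Corollary 1.** *For Gaussian tasks with $T\ge3$ and $k\le d/200$, weight decay recovers $A^*$ at every width $r\ge k$ with probability at least $1-4e^{-cd}$, where $c>0$ is absolute.*

#### 3.2.2 The Recovery Threshold

Since $\mu\ge k/d$, Theorem 3.3 cannot reach $k\ge d/2$. In that range all differences $M_s-M_t$ of Gaussian tasks are invertible. Weight decay nevertheless continues to work.

**Theorem 3.4.** *For each $\varepsilon\in(0,0.1]$ there is $T_0$ such that the following holds with probability at least $1-1/d$ for symmetric Gaussian tasks with $d\ge T\ge T_0$.*

1. *If $1-k/d\ge(1+\varepsilon)\sqrt{2/T}$, weight decay recovers $A^*$ at every width $r\ge k$.*
2. *If $1-k/d\le(1-\varepsilon)\sqrt{2/T}$, it does not recover $A^*$ at full width.*

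Equivalently, this is the antidistinguishability threshold for independent uniformly random real subspaces.

### 3.3 Results for Two-Factor Adapters

**Theorem 3.5.** *For two-factor Gaussian tasks and objective (2), Theorem 3.4 holds with $\sqrt{2/T}$ replaced by*

$$\theta_T=\Big(\frac{9\pi^2}{64\,T}\Big)^{1/3}.$$

**Summary.** Write $k=(1-\gamma)d$, with $\gamma$ small and $d$ large. Symmetric adapters need about $1/\gamma^2$ tasks if the rank is known and $2/\gamma^2$ under weight decay. Removing the rank constraint therefore costs a factor of two. The two-factor model needs about $9\pi^2/(64\gamma^3)$ tasks under weight decay, so positivity of the adapters changes the order of the task complexity.

## 4 Conclusion

LoRA-ML can identify the shared base without knowing the adaptation rank, even when that rank is close to the ambient dimension. Our thresholds concern the population loss and are asymptotic in $T$. The proofs give a very large $T_0$. We have not determined the thresholds for a fixed small $T$, or the failure region at widths strictly between $k$ and $d$.

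## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Put $m=d-k$. Let $\mathcal M$ be the manifold of positive semidefinite matrices of rank $k$. It has codimension $\binom{m+1}2$ in $\mathbb S^d$, and each $R_t$ has a density on it.

Fix $Y\in\mathbb S^d$ of rank $\rho\ge1$. Partition the semialgebraic set $\{R\in\mathcal M:\operatorname{rank}(R-Y)\le k\}$ into manifolds on which $\operatorname{rank}(R-Y)$ and $j=\dim(\ker R\cap\ker(R-Y))$ are constant. We bound the codimension of a piece in $\mathcal M$ in two ways.

- Its tangent vectors vanish as quadratic forms on both kernels. The codimension is thus at least $\binom{m+1}2-\binom{j+1}2\ge j(m-j)$.
- The space $\ker R$ meets $\ker Y$ in dimension $j$. This Schubert condition has codimension at least $j(\rho-m+j)$.

If $j\le\varepsilon m$, then $T$ times the codimension is at least $(1-\varepsilon)Tm^2/2>\binom{d+1}2$. If $j>\varepsilon m$, averaging the two bounds shows that it is at least $Tj\rho/2>d\rho$. In both cases it exceeds the dimension of the set of rank-$\rho$ symmetric matrices. The tuples $(R_t)$ admitting a zero-loss base $A^*+Y\ne A^*$ therefore form a null set.

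In part 2, $T\binom{m+1}2<\binom{d+1}2$. The map $(Y,(R_t))\mapsto(Y+R_t)_t$ on $\mathbb S^d\times\mathcal M^T$ then has a domain of larger dimension than its target. Its differential does not depend on $Y$ and has locally constant rank for almost every $(R_t)$. The fiber through $(0,(R_t))$ thus has positive dimension, and $Y$ determines the point of the fiber. ∎

### A.2 Proof of Theorem 3.2

**The limit problem.** In both models, the least penalty for an adapter matrix $X_t$ is $\lambda\|X_t\|_*$. Let $\mathcal F_r$ be the closed set of bases $A$ for which every $M_t-A$ is an adapter matrix of width $r$. Put $\mathcal J(A)=\sum_t\|M_t-A\|_*$. Minimizers exist by coercivity, and

$$\tfrac12\sum_t\|M_t-\hat A-\hat X_t\|_F^2+\lambda\sum_t\|\hat X_t\|_*\le\lambda\mathcal J(A)\qquad\text{for all }A\in\mathcal F_r.$$

Since $A^*\in\mathcal F_r$, the minimizers stay bounded as $\lambda\downarrow0$. Every limit point of $\hat A$ minimizes $\mathcal J$ on $\mathcal F_r$.

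For symmetric adapters of full width, write $A=A^*+Y$. The limit problem is to maximize $\operatorname{tr}Y$ subject to $Y\preceq R_t$ for all $t$. It is strictly feasible. Its dual minimizes $\sum_t\operatorname{tr}(S_tR_t)$ over $S_t\succeq0$ with $\sum_tS_t=I$. Hence $Y=0$ is optimal exactly when (3) is solvable.

In that case any optimal $Y$ satisfies $(R_t-Y)S_t=0$. Summing over $t$ gives $Y=0$. Thus $A^*$ is the unique minimizer on $\mathcal F_d$, and so on each $\mathcal F_r$ with $r\ge k$.

**The landscape.** Let $r\ge\min\{d,kT\}$. At a stationary point put $X_t=U_tU_t^\top$ and $E_t=R_t-Y-X_t$. Stationarity in $A$ gives $\sum_tE_t=0$, so $Y$ is symmetric. Stationarity in $U_t$ gives $E_tU_t=\lambda U_t$. Therefore

$$\sum_tE_tR_t=\sum_tE_t^2+\lambda\sum_tX_t.$$

It follows that all $E_t$ and $X_t$ vanish on $\mathcal V^\perp$, where $\mathcal V=\sum_t\operatorname{im}R_t$.

Let $D_t=\lambda I-E_t$. If $U_t$ has rank $r$, its image is $\mathcal V$. Then $D_t$ is zero on $\mathcal V$ and equals $\lambda I$ on $\mathcal V^\perp$. Otherwise, as in [JBAS10], choose a unit vector $w\in\ker U_t$. Adding $svw^\top$ to $U_t$ changes the objective by $s^2v^\top D_tv+O(s^4)$.

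At a second-order stationary point we thus have $D_t\succeq0$ and $D_tX_t=0$. These are the optimality conditions of the convex problem over all $A$ and $X_t\succeq0$. This proves global optimality, and it reduces the converse to the case of full width. ∎

### A.3 Proof of Theorem 3.3 and Corollary 1

We first show that for every projector $Q$ and every $Y\in\mathbb S^d$,

$$4\operatorname{tr}(QY_+)\le\|Y\|_*+3\operatorname{tr}(QYQ)_+. \tag{4}$$

Let $\Pi$ project onto $\operatorname{im}Y_+$. Put $W=\varphi(Q\Pi Q)$, where $\varphi(x)=(4-1/x)_+$ and $\varphi(0)=0$. Then $W=QWQ$ and $0\preceq W\preceq3I$. The inequality $x\varphi(x)\ge4x-1$ gives $\Pi W\Pi\succeq4\Pi Q\Pi-\Pi$. The inequality $(1-x)\varphi(x)\le1$ gives $\|\Pi^\perp W\Pi^\perp\|=\|W^{1/2}\Pi^\perp W^{1/2}\|\le1$. Hence

$$3\operatorname{tr}(QYQ)_+\ge\operatorname{tr}(WY)\ge4\operatorname{tr}(QY_+)-\operatorname{tr}Y_+-\operatorname{tr}Y_-,$$

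which is (4).

Let $\bar\Delta$ be the average of the $\Delta_t$. Put $Y=\hat A-A^*-\bar\Delta$, $E_t=R_t-Y-\hat X_t$ and $e^2=\frac1T\sum_t\|E_t\|_F^2$. Again $\sum_tE_t=0$, so $Y$ is symmetric. Comparing the objective with its value at $(A^*+\bar\Delta,U^*)$ yields

$$\operatorname{tr}Y\ge e^2/(2\lambda)-\sqrt d\,e.$$

Also $P_t^\perp YP_t^\perp\preceq P_t^\perp(E_t)_-P_t^\perp$. The average of $\operatorname{tr}(E_t)_-$ is half the average of $\|E_t\|_*$, so it is at most $\sqrt d\,e/2$. Averaging (4) over $Q=P_t^\perp$ now gives

$$(1-2\mu)\|Y\|_*\le\tfrac32\sqrt d\,e-2(1-\mu)\operatorname{tr}Y\le\tfrac72\sqrt d\,e-\frac{e^2}{2\lambda}\le\tfrac{49}8\lambda d.$$

Since $\|\bar\Delta\|_*\le\lambda d$, the error bound follows. Theorem 3.2 then gives antidistinguishability.

For sharpness, take $d=2$, $k=1$ and $T$ even. Let the factors alternate between nearly orthogonal unit vectors $u,v$, so that $\mu=(1+|u^\top v|)/2$. Multiplying $\sum_tS_t=I$ by $u^\top$ and $v$ shows that (3) forces $u^\top v=0$.

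For the corollary, use the first three tasks and set $s=0.005$. By the Gaussian singular value bounds [Ver18], with probability at least $1-4e^{-cd}$ their overlap is at most

$$\frac13\Big(\frac{1+\sqrt{3k/d}+s}{1-\sqrt{k/d}-s}\Big)^2<\frac12.$$

Extend their solution of (3) by zeros. ∎

### A.4 Tools for the Threshold Theorems

From now on $C,c>0$ depend only on $\varepsilon$. We take $T$ large and $d\ge T$, and $o(1)$ is uniform in $d$ as $T\to\infty$. "With high probability" (w.h.p.) means with probability at least $1-Ce^{-cd}$.

Let $m$ be an integer with $T^{1/4}\le d/m\le T^{2/3}$. Put $n=Tm$ and $\ell=\log^2T$. Let $G=[G_1,\dots,G_T]$ have independent standard Gaussian blocks of size $d\times m$. By standard bounds [Ver18], w.h.p. $G$ lies in the convex set

$$\Omega=\{\|G\|\le2\sqrt n,\ \ \|G_t\|\le2\sqrt d\text{ for all }t\}.$$

Also w.h.p., $\|GG^\top-nI\|\le C\sqrt{nd}$ and all singular values of all $G_t$ lie in $(1\pm\varepsilon/10)\sqrt d$. We include these events in every high-probability statement.

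**Concentration.** Suppose $\psi$ is $L$-Lipschitz on $\Omega$ and is bounded everywhere by a fixed polynomial in $d$ and $\|G\|_F$. Composing $\psi$ with the projection onto $\Omega$ and applying Gaussian concentration gives

$$\mathbb P\big(G\in\Omega,\ |\psi-\mathbb E\psi|>Lu+e^{-cd}\big)\le2e^{-u^2/2}. \tag{5}$$

**Spectral truncation.** Let $x^{\le p}$ retain the $\lfloor p\rfloor$ largest singular values of a matrix $x$, and put $x^{>p}=x-x^{\le p}$. Truncations are chosen to preserve symmetry and block structure. For an integer $s\ge1$, define

$$N_s(x)=\|x^{\le s}\|_*+\sqrt s\,\|x^{>s}\|_F.$$

For $0<p\le s\le q$, monotonicity of the singular values and Cauchy–Schwarz give

$$\|x^{>p}\|_F\le\frac{N_s(x)}{\sqrt p},\qquad \|x^{\le q}\|_*\le\sqrt{\frac qs}\,N_s(x),\qquad N_s(x)\le2\|x^{\le p}\|_*+2N_s(x^{>p}). \tag{6}$$

**Dyadic summation.** Let $x_i$ carry the singular values of $x$ with indices in $[2^i,2^{i+1})$. Then $\sum_i2^i\|x_i\|^2\le2\|x\|_F^2$. Suppose $\chi$ is subadditive in each argument and

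$$\chi(x_i,y_j)\le K_{ij}\,2^{(i+j)/2}\|x_i\|\|y_j\|.$$

If all row and column sums of $(K_{ij})$ are at most $K_0$, Schur's test gives $\chi(x,y)\le2K_0\|x\|_F\|y\|_F$.

**Lemma 1.** *Let $E_i$ be independent copies of either $gg^\top-I_s$ or $gg'^\top$, where $g,g'\in\mathbb R^s$ are independent standard Gaussians. If $|\lambda_1|\ge|\lambda_2|\ge\cdots$ are the singular values of $x$, then $B=\sum_i\lambda_iE_i$ satisfies $\mathbb E\|B\|_*\ge csN_s(x)$.*

*Proof.* Put $a_i=\operatorname{sign}\lambda_i$ for $i\le s$. For $i>s$, put $a_i=\sqrt s\lambda_i/\|x^{>s}\|_F$ if these numbers are defined and all lie in $[-1,1]$. Otherwise put $a_i=0$, noting that then $\sqrt s\|x^{>s}\|_F\le\|x^{\le s}\|_*$. In either case $\sum_i a_i^2\le2s$ and $\sum_ia_i\lambda_i\ge N_s(x)/2$.

For $B'=\sum_ia_iE_i$, Bernstein's inequality and a net of the sphere give $\mathbb E\|B'\|^2\le Cs^2$. Thus

$$s^2N_s(x)/2\le\mathbb E\operatorname{tr}(B^\top B')\le Cs\,(\mathbb E\|B\|_*^2)^{1/2}.$$

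The $L^1$ and $L^2$ norms of a vector-valued Gaussian chaos of degree two agree up to an absolute constant [LT91, §3.2]. ∎

**Lemma 2.** *W.h.p., for all $p$ and all matrices $\xi,\xi'$ with $\operatorname{rank}\xi\le p$,*

$$\frac1n\sum_t\|\xi(G_tG_t^\top-mI)\xi'\|_*\le C\ell\big(\sqrt{p/m}+T^{-1/6}\big)\|\xi\|_F\|\xi'\|_F.$$

*Proof.* Let $V,V'$ have $a\le b$ orthonormal columns respectively. Put $\chi(V,V')=\sum_t\|V^\top(G_tG_t^\top-mI)V'\|_*$ and $V''=(I-VV^\top)V'$. Then $\chi(V,V')\le\chi(V,V)+\chi(V,V'')$.

The first term has mean at most $T\sqrt a\sqrt{a(a+1)m}$ and is $4\sqrt{an}$-Lipschitz on $\Omega$. For the second, condition on $V^\top G$, whose Frobenius norm is at most $2\sqrt{an}$ on $\Omega$. This term is then a $2\sqrt{an}$-Lipschitz function of the independent matrix $(I-VV^\top)G$. Its conditional mean is at most $\sqrt{ab}\sum_t\|V^\top G_t\|_F\le2n\sqrt{ab}\sqrt{a/m}$.

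Take operator-norm $1/T$-nets of the pairs $(V,V')$, of size $\exp(Cbd\log T)$. Passing to a net changes $\chi$ by at most $8ad$. Since $d/n\le T^{-1/3}$, concentration and a union bound give, for all $a,b,V,V'$,

$$\chi(V,V')\le Cn\sqrt{ab}\big(\sqrt{a/m}+T^{-1/6}\sqrt{\log T}\big).$$

On $\Omega$ we also have $\chi(V,V')\le\sqrt a\sum_t\|V^\top G_t\|_F\|G_t\|+na\le CnaT^{1/3}$.

Apply dyadic summation to the left side of the lemma. For $|i-j|\le\log_2T$, use the first bound. For the other pairs, the second bound gives $K_{ij}\le CT^{1/3}2^{-|i-j|/2}$, whose row and column sums over those pairs are at most $CT^{-1/6}$. ∎

### A.5 Proof of Theorem 3.4

We treat two cases together.

- **Case R (recovery):** $m=\lceil(1+\varepsilon)d\sqrt{2/T}\rceil$, so $Tm(m+1)\ge(2+\varepsilon)d^2$.
- **Case F (failure):** $m=\lfloor(1-\varepsilon)d\sqrt{2/T}\rfloor$, so $Tm(m+1)\le(2-\varepsilon)d^2$.

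In both cases $d^2\le mn\le3d^2$. The kernels of the $R_t$ are independent and uniform. We may therefore couple them with $G$ so that $\operatorname{im}G_t\subseteq\ker R_t$ in Case R, with the reverse inclusion in Case F.

Let $\mathcal B$ be the space of symmetric $n\times n$ block-diagonal matrices with $m\times m$ blocks. By the duality in Section A.2, it suffices to exclude the following objects:

$$\text{Case R:}\quad Y\in\mathbb S^d\text{ with }\operatorname{tr}Y>0\text{ and }G_t^\top YG_t\preceq0\text{ for all }t; \tag{7}$$

$$\text{Case F:}\quad S\in\mathcal B\text{ with }S\succeq0\text{ and }GSG^\top=I. \tag{8}$$

Define

$$\Phi_tY=G_t^\top YG_t-(\operatorname{tr}Y)I,\qquad F(Y,S)=\operatorname{tr}(YGSG^\top)-\operatorname{tr}Y\operatorname{tr}S.$$

**Lemma 3.** *Let $\Lambda$ be the supremum of $|F(Y,S)|/(d\|Y\|_F\|S\|_F)$ over nonzero $Y$ and block-diagonal $S$, neither necessarily symmetric. Then $\Lambda\le C\ell$ w.h.p., and $\mathbb E\Lambda\le C\ell$.*

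*Proof.* Let $\beta(p,q)$ be the supremum of $|F|$ over contractions $Y,S$ of ranks at most $p\le d$ and $q\le n$. For a fixed pair, the Hanson–Wright inequality [Ver18] gives $|F|\le C(\sqrt{pqu}+u)$ with probability at least $1-2e^{-u}$.

There are at most $T^q$ ways to allocate the rank of $S$ among its blocks. For each allocation, write $Y$ and $S$ as products of two thin contractions. Then $F$ is a four-linear form on unit balls of total dimension $2pd+2qm$. Its supremum is at most twice its maximum over $1/8$-nets. A union bound with $u=C(pd+qm\log T)$ gives, w.h.p.,

$$\beta(p,q)\le Cd\log T\,\sqrt{pq}\qquad\text{whenever }p\le q\le Tp.$$

On $\Omega$ we always have

$$\beta(p,q)\le5\min\{qd,pn\}\le Cd\sqrt{pq}\,\min\{\sqrt{q/p},\sqrt{Tp/q}\}.$$

Dyadic summation gives $\Lambda\le C\ell$. The expectation bound follows because $\mathbb E\Lambda^2$ is at most polynomial in $d$. ∎

#### Gaussian comparison

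Equip $\mathbb S^d$ and $\mathcal B$ with the inner products $\frac1d\operatorname{tr}(YY')$ and $\frac1n\operatorname{tr}(SS')$, and write $|\cdot|$ for the resulting norms. Define a cone $\mathcal K$ and a set of tests $Z$ as follows.

| | $\mathcal K$ | $Z$ |
|---|---|---|
| Case R | $\mathbb S^d$ | $\{S\in\mathcal B:0\preceq S\preceq I\}$ |
| Case F | $\{S\in\mathcal B:S\succeq0\}$ | $\{Y\in\mathbb S^d:\operatorname{tr}Y=0,\ -I\preceq Y\preceq I\}$ |

For $x\in\mathcal K$ and $z\in Z$, let $f(x,z)$ be $F/(d\sqrt{2dn})$ with its arguments in the appropriate order. Put $K=T^{1/12}$ and $\delta=T^{-1/13}$.

**Lemma 4.** *There are $\kappa=\kappa(\varepsilon)>0$ and a deterministic $\bar z$ with the following property. For every nonempty compact $X\subseteq\{x\in\mathcal K:|x|\le1,\ \|x\|\le K\}$ and every fixed $b$,*

$$\mathbb E\min_{x\in X}\max_{z\in Z}\big[f(x,z)-\kappa|x|+\langle b,z\rangle\big]\ge\langle b,\bar z\rangle-C\ell T^{-1/12}.$$

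*Proof.* We first replace $f$ by the centered Gaussian bilinear form $f^\circ$ with covariance $d^{-2}\langle x,x'\rangle\langle z,z'\rangle$.

Partition $X$ and $Z$ into $\exp(Cd^2\log T)$ cells of diameter at most $1/T$. Freeze $f$ and $f^\circ$ at one representative of each pair of cells. By Lemma 3 and the Gaussian operator norm bound, this costs at most $C\ell/T$ in expectation. Optimizing the other two terms within the cells leaves a finite min-max with deterministic shifts.

Smooth this min-max by

$$\Psi(v)=-\beta^{-1}\log\sum_i\Big(\sum_je^{\beta v_{ij}}\Big)^{-1}.$$

The smoothing error is at most $Cd^2\log T/\beta$. Direct differentiation gives $\sum_{a,a'}|\partial_a\partial_{a'}\Psi|\le4\beta$.

Each entry $f_a$ is a centered quadratic form in $G$. Gaussian integration by parts gives $\mathbb E[f_a\psi]=\frac12\mathbb E[\nabla f_a\cdot\nabla\psi]$. For $a=(Y,S)$ and $a'=(Y',S')$, the identity $\nabla F(Y,S)=2YGS$ yields

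$$\Gamma_{aa'}:=\tfrac12\nabla f_a\cdot\nabla f_{a'}=\frac{\operatorname{tr}(YY'GS'SG^\top)}{d^3n}.$$

Its mean is the covariance of $f^\circ$. Its fluctuation is another value of $F$. Since $|xx'|\le K$, $|zz'|\le1$ and $n\ge d\sqrt T$,

$$|\Gamma_{aa'}-\mathbb E\Gamma_{aa'}|=\frac{|F(YY',S'S)|}{d^3n}\le\frac{\Lambda K}{d^2}\sqrt{\frac dn}\le\frac{\Lambda T^{-1/6}}{d^2}.$$

Along the path $\sqrt s f+\sqrt{1-s}f^\circ$, with $f^\circ$ independent of $G$, the derivative of $\mathbb E\Psi$ is $\frac12\sum_{a,a'}\mathbb E[\partial_a\partial_{a'}\Psi\cdot(\Gamma_{aa'}-\mathbb E\Gamma_{aa'})]$. Taking $\beta=d^2T^{1/12}$ bounds the total replacement error by $C\ell T^{-1/12}$.

Gordon's inequality [Gor88] states that, for continuous $\phi$ and independent standard Gaussians $g_0,g,g'$ in the appropriate spaces,

$$\mathbb E\min_x\max_z\Big[f^\circ+\frac{g_0|x||z|}d+\phi\Big]\ge\mathbb E\min_x\max_z\Big[\frac{|x|\langle g,z\rangle-|z|\langle g',x\rangle}d+\phi\Big].$$

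Dropping the $g_0$ term costs at most $1/d$. Let $\zeta'$ be the norm of the projection of $g'$ onto $\mathcal K$, so that $\langle g',x\rangle\le\zeta'|x|$. We will choose $z=z(g)\in Z$ and a number $\zeta$ such that w.h.p.

$$\langle g,z\rangle\ge\zeta|z|,\qquad|z|\ge c,\qquad\zeta-\zeta'\ge cd. \tag{9}$$

For small $\kappa$, the bracket on the right is then at least $\langle b,z\rangle$ for every $x$. The exceptional event costs $e^{-cd}$, so the lemma follows with $\bar z=\mathbb Ez(g)$.

In Case R, write $g=\sqrt nW$. Clip the eigenvalues of $W$ to $[0,L\sqrt m]$ to obtain $\tilde W$. Put $z=\tilde W/(L\sqrt m)$ and $\zeta=\|\tilde W\|_F$. Since $\mathbb E\operatorname{tr}W^4\le CTm^3$, a large constant $L$ gives

$$\mathbb E\zeta^2\ge\frac{Tm(m+1)}4-\frac{\mathbb E\operatorname{tr}W^4}{L^2m}\ge\Big(\frac12+\frac\varepsilon8\Big)d^2,\qquad\mathbb E\zeta'^2=\frac{d(d+1)}2.$$

In Case F, write $g=\sqrt dW$, and let $\tilde W$ be the traceless part of $W$. Put $\zeta=\|\tilde W\|_F$. Take $z=\tilde W/(3\sqrt d)$ if this lies in $Z$, which holds w.h.p., and $z=0$ otherwise. Here

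$$\mathbb E\zeta^2=\frac{d(d+1)}2-1,\qquad\mathbb E\zeta'^2=\frac{Tm(m+1)}4\le\Big(\frac12-\frac\varepsilon4\Big)d^2.$$

In both cases $\zeta$ and $\zeta'$ are 1-Lipschitz functions of standard Gaussians. Concentration gives (9). ∎

We next remove the restriction on $\|x\|$.

**Lemma 5.** *W.h.p., the following hold for all $Y\in\mathbb S^d$ in Case R and all $0\preceq S\in\mathcal B$ in Case F, respectively:*

$$N_m(Y)\le C\ell\Big(\frac1n\sum_t\operatorname{tr}(\Phi_tY)_++\delta\sqrt m\,\|Y\|_F\Big), \tag{10}$$

$$N_d(S)\le C\ell\Big(\frac1d\|GSG^\top-I\|_*+\delta\sqrt d\,\|S\|_F\Big). \tag{11}$$

*Proof.* Put $h(x)=\max_{z\in Z}f(x,z)$ and $\bar h=\mathbb Eh$. By Lemma 3, both are $C\ell$-Lipschitz in $x$.

Let $x\in\mathcal K$ with $|x|=1$. Let $\Pi$ be its spectral projector for eigenvalues of modulus above $K$, and put $x_1=\Pi x$ and $x_2=x-x_1$. The rank of $\Pi$ is at most $K^{-2}$ times its size. Discretizing eigenvectors and eigenvalues gives a $1/T$-net of the pairs $(\Pi,x_1)$ of size $\exp(Cd^2K^{-2}\log T)$. In Case F this uses $mn\le3d^2$ and includes the allocation of rank among blocks.

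Fix a pair in the net, and define

$$X_\Pi=\{y\in\mathcal K:\Pi y=0,\ |y|\le1,\ \|y\|\le K\},\qquad\psi=\min_{y\in X_\Pi}\big[h(x_1+y)-\kappa|y|\big].$$

The form $f(x_1,\cdot)$ is centered. It is independent of $(f(y,\cdot))_{y\in X_\Pi}$, because the two depend on orthogonal components of $G$. Conditioning on it and applying Lemma 4 gives $\mathbb E\psi\ge-C\ell T^{-1/12}$.

On $\Omega$ we have $\|YGS\|_F\le2\sqrt n\|Y\|_F\|S\|$ and $\|YGS\|_F\le2\sqrt d\|Y\|\|S\|_F$. Thus $\psi$ and $h(x_1)$ are $C/d$-Lipschitz in $G$. By (5), w.h.p. both are within $C\sqrt{\log T}/K$ of their means throughout the net.

For general $x$, take a nearby net pair $(\Pi',x_1')$. Then $\Pi'^\perp x_2\Pi'^\perp$ belongs to $X_{\Pi'}$ and is within $2K/T$ of $x_2$. Consequently

$$h(x)\ge\kappa|x_2|-\delta,\qquad h(x_1)\ge\bar h(x_1)-\delta.$$

These give $\bar h(x)\le h(x)+\delta+C\ell|x_2|\le C\ell(h(x)+\delta)$. By homogeneity, $\bar h(x)\le C\ell(h(x)+\delta|x|)$ on $\mathcal K$.

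In Case R, $d\sqrt{2dn}\,h(Y)=\sum_t\operatorname{tr}(\Phi_tY)_+$. Its mean is $\frac T2\mathbb E\|\Phi_1Y\|_*\ge cnN_m(Y)$ by Lemma 1. This proves (10).

In Case F, $d\sqrt{2dn}\,h(S)\le\|GSG^\top-I\|_*$, because the tests are traceless. Put $B=GSG^\top-(\operatorname{tr}S)I$ and test with half the traceless part of $\operatorname{sign}B$. This gives $d\sqrt{2dn}\,h(S)\ge\frac12(\|B\|_*-|\operatorname{tr}B|)$. By Lemma 1 and $\mathbb E|\operatorname{tr}B|\le\sqrt{2d}\|S\|_F$, the mean is at least $cdN_d(S)$. This proves (11). ∎

The error terms in (10) and (11) can dominate for matrices of small rank. We handle these components using positivity.

#### Case F

Suppose $S$ satisfies (8). Put $N=N_d(S)>0$, $S_0=S^{\le\delta d}$ and $S_1=S^{\le d}-S_0$. Let $\Pi$ project onto the image of $GS_0G^\top$, and let $Y=\Pi-(\operatorname{tr}\Pi/d)I$. Then $Y$ is traceless, $Y\succeq-\delta I$ and $\|Y\|_F\le\sqrt{\delta d}$. Hence

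$$0=\operatorname{tr}(YGSG^\top)\ge(1-\delta)\operatorname{tr}(GS_0G^\top)-4\delta d\operatorname{tr}S_1-|F(Y,S^{>d})|.$$

Lemma 3 gives $\operatorname{tr}(GS_0G^\top)\le C\ell\sqrt\delta\,dN$. The lower bound on the singular values of the $G_t$ then gives $\operatorname{tr}S_0\le C\ell\sqrt\delta N$.

Apply (11) to $S-S_0$. Since $G(S-S_0)G^\top-I=-GS_0G^\top$, (6) yields $N_d(S-S_0)\le C\ell^2\sqrt\delta N$. By (6) again, $N\le C\ell^2\sqrt\delta N$. This is impossible for large $T$.

#### Case R

Suppose $Y$ satisfies (7). Put $N=N_m(Y)>0$, $p=\sqrt\delta\,m$, $P=(Y^{\le p})_+$ and $Q=(Y^{\le m})_-$.

*Step 1: the large positive eigenvalues have small trace.* We have $Y\succeq P-Q+Y^{>m}$ and $\operatorname{tr}Y^{>m}\ge-N$. Therefore

$$G_t^\top PG_t\preceq G_t^\top QG_t+B_t,\qquad B_t=(\Phi_tY^{>m})_-+NI.$$

Let $a_t=P^{1/2}G_t$. Douglas's lemma says that $a^\top a\preceq b^\top b$ implies $a=ub$ for a contraction $u$. Thus $a_t=u_tQ^{1/2}G_t+v_tB_t^{1/2}$ with contractions $u_t,v_t$. Let $\Pi_t$ project onto the row space of $a_t$. Taking the inner product with $a_t$ gives

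$$\|a_t\|_F^2\le\|P^{1/2}G_tG_t^\top Q^{1/2}\|_*+\|a_t\|_F\sqrt{\operatorname{tr}(\Pi_tB_t)}.$$

So $\|a_t\|_F^2\le2\|P^{1/2}G_tG_t^\top Q^{1/2}\|_*+\operatorname{tr}(\Pi_tB_t)$.

Sum over $t$. The left side is at least $\frac n2\operatorname{tr}P$. Since $PQ=0$, Lemma 2 applies to the first term on the right. For the second, Lemma 3 gives

$$\sum_t\operatorname{tr}(\Pi_tB_t)\le TpN+\sqrt{Tp}\,\Lambda d\,\|Y^{>m}\|_F\le C\ell\sqrt{p/m}\,nN.$$

We conclude that $\operatorname{tr}P\le\eta N$, where $\eta=C\ell\delta^{1/4}$.

*Step 2: the bulk is small.* Put $Y_0=Y^{\le\delta m}$, $Y'=Y-Y_0$ and $\tau=\operatorname{tr}(Y_0)_-$. Step 1 gives $\operatorname{tr}Y'\ge\tau-\eta N$. The form $G_t^\top Y'G_t$ is nonpositive on $\ker(Y_0G_t)$. Therefore

$$\text{all but at most }\delta m\text{ eigenvalues of }\Phi_tY'\text{ are at most }\eta N-\tau. \tag{12}$$

Now let $\Pi_t$ be the spectral projector of $\Phi_tY'$ for eigenvalues above $\eta N$. Its rank is at most $\delta m$. Write $Y'=Y_1+Y^{>p}$, so that $Y_1\preceq P$ and $|\operatorname{tr}Y_1|\le N$. Using Lemma 3 and (6),

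$$\begin{aligned}\sum_t\operatorname{tr}(\Phi_tY')_+&\le n\eta N+\sum_t\operatorname{tr}(\Pi_t\Phi_tY_1)+\sum_t\operatorname{tr}(\Pi_t\Phi_tY^{>p})\\&\le n\eta N+(4n\operatorname{tr}P+\delta nN)+\Lambda d\sqrt{\delta n}\,N/\sqrt p\ \le\ C\eta nN.\end{aligned}$$

Since $\|Y'\|_F\le N/\sqrt{\delta m}$, (10) gives $N_m(Y')\le C\ell\eta N$.

*Step 3: the large negative eigenvalues have small trace.* By (12),

$$\frac n2(\tau-\eta N)\le\sum_t\operatorname{tr}(\Phi_tY')_-=\sum_t\operatorname{tr}(\Phi_tY')_+-\operatorname{tr}\big(Y'(GG^\top-nI)\big).$$

By (6), the last trace has modulus at most $C\sqrt{nd}\sqrt{d/m}\,N_m(Y')\le CnN_m(Y')$. Thus $\tau\le C\ell\eta N$.

The three steps and (6) give $N\le C\ell^2\delta^{1/4}N$, which is impossible for large $T$. ∎

### A.6 Proof of Theorem 3.5

Let $P_t,P_t'$ project onto the column and row spaces of $R_t$. Let $O_t$ be its rank-$k$ polar factor, and put $\Xi=\sum_tO_t$. The directional derivative of the convex function $\mathcal J$ at $A^*$ is

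$$D(Y)=\sum_t\|P_t^\perp YP_t'^\perp\|_*-\operatorname{tr}(\Xi^\top Y).$$

By Section A.2, recovery holds at every width $r\ge k$ if $D(Y)>0$ for all $Y\ne0$. It fails at full width if $D(Y)<0$ for some $Y$.

The $O_t$ are independent, and their laws are invariant under left and right orthogonal maps. Hence $\|\Xi\|_F^2$ has mean $Tk$ and variance at most $2T^2k^2/d^2$. For unit vectors $u,v$, each $u^\top O_tv$ is subgaussian with variance proxy $C/d$. Chebyshev's inequality and a net argument give, with probability $1-O(d^{-3/2})$,

$$\|\Xi\|_F=(1+o(1))\sqrt{Tk},\qquad\|\Xi\|\le C\sqrt T. \tag{13}$$

Take $m=\lceil(1+\varepsilon)\theta_Td\rceil$ for recovery and $m=\lfloor(1-\varepsilon)\theta_Td\rfloor$ for failure. Then $d/m\asymp T^{1/3}$. Let $H$ be an independent copy of $G$. Couple $G_t$ with $\ker R_t^\top$ and $H_t$ with $\ker R_t$, as in Section A.5.

Let $\omega=\mathbb E\|W\|_*$ for an $m\times m$ matrix $W$ of independent standard normals. The quarter-circle law gives $\omega=(\frac8{3\pi}+o(1))m^{3/2}$. In the respective cases,

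$$\frac{T\omega}{d\sqrt{Td}}=(1\pm\varepsilon)^{3/2}+o(1). \tag{14}$$

**A uniform estimate.** Define the seminorms $h_p(Y)=\frac1n\sum_t\|(G_t^\top YH_t)^{\le p}\|_*$, and put $h=h_m$. Bars denote expectations. Note that $\bar h_p(Y)\le\sqrt p\|Y\|_F$.

For $\|Y\|_F=1$, the function $h_p(Y)$ is $C/\sqrt n$-Lipschitz in $(G,H)$ on $\Omega\times\Omega$, and is at most $4d/\sqrt m$ there. Apply (5) with $u=Cd\sqrt{\log T}$ on a $1/T$-net of the Frobenius sphere. W.h.p., for all $Y$ and all $p\le m$,

$$|h_p(Y)-\bar h_p(Y)|\le T^{-1/7}\sqrt m\,\|Y\|_F. \tag{15}$$

The matrix $G_1^\top YH_1$ has the law of $W\Sigma^{1/2}$, where $\Sigma=H_1^\top Y^\top YH_1$ is independent of $W$. The norm $\|W\Sigma^{1/2}\|_*$ is concave in $\Sigma$, and $\mathbb E\Sigma=\|Y\|_F^2I$. Moreover,

$$\mathbb E\big\|\Sigma^{1/2}-\|Y\|_FI\big\|_F^2\le\frac{\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2}{\|Y\|_F^2}\le2m^2\|Y\|^2.$$

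Since $\mathbb E\|WB\|_*\le m\|B\|_F$ for fixed $B$, we obtain

$$\frac\omega m\|Y\|_F-2m\|Y\|\le\bar h(Y)\le\frac\omega m\|Y\|_F. \tag{16}$$

**Failure.** Here $k=(1-o(1))d$. The coupling and (13)–(16) give

$$D(\Xi)\le\frac{n\,h(\Xi)}{(1-\varepsilon/10)^2d}-\|\Xi\|_F^2\le\Big(\frac{(1-\varepsilon)^{3/2}}{(1-\varepsilon/10)^2}-1+o(1)\Big)Td<0.$$

**Recovery.** Fix $Y\ne0$ and put $N=N_m(Y)$. All estimates below are uniform in $Y$.

Let $J=\lfloor\sqrt{\log T}\rfloor$ and $p_j=T^{-1/7}J^jm$ for $0\le j\le J$. Then $p_J\le T^{-1/8}m$. For some $p=p_j$ with $j<J$, the band $Y_1=Y^{\le Jp}-Y^{\le p}$ has nuclear norm at most $N/J$. Put $Y_0=Y^{\le p}$ and $Y_2=Y^{>Jp}$.

On $\Omega\times\Omega$ we have $h(Y_1)\le4\|Y_1\|_*=o(N)$. By (6), $\|Y_2\|_F\le N/\sqrt{Jp}$. So (15) gives $h(Y_2)=\bar h(Y_2)+o(N)$ and $h_p(Y_2)=o(N)$.

If $\operatorname{rank}B_0\le p$, then

$$\|B_0+B_2\|_*\ge\|B_0\|_*+\|B_2\|_*-3\|B_2^{\le p}\|_*.$$

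To see this, keep only the two diagonal blocks determined by the column and row spaces of $B_0$, and use the triangle inequality. Applying it to each task gives

$$h(Y)\ge h(Y_0)+\bar h(Y_2)-o(N). \tag{17}$$

Write $Y_0=U\Sigma_0V^\top$. Put

$$a_t=\Sigma_0^{1/2}U^\top G_tG_t^\top U\Sigma_0^{1/2},\qquad b_t=\Sigma_0^{1/2}V^\top H_tH_t^\top V\Sigma_0^{1/2}.$$

The Powers–Størmer inequality, $\|a^{1/2}-b^{1/2}\|_F^2\le\|a-b\|_*$ for $a,b\succeq0$, yields

$$\|G_t^\top Y_0H_t\|_*\ge\operatorname{tr}(a_t^{1/2}b_t^{1/2})\ge m\|Y_0\|_*-\|a_t-m\Sigma_0\|_*-\|b_t-m\Sigma_0\|_*.$$

Lemma 2, applied to $G$ and to $H$, now gives $h(Y_0)\ge(1-o(1))\|Y_0\|_*$. Lemma 1 gives $\bar h(Y_2)\ge cN_m(Y_2)$. With (6) and (17), these show that $h(Y)\ge cN$.

Finally, let $q=\sqrt{md}$. Deleting singular values removes independent centered summands from $G_1^\top Y_2H_1$, so Jensen's inequality gives $\bar h(Y_2)\ge\bar h(Y^{>q})$. Also $m\|Y^{>q}\|\le N\sqrt{m/(q-m)}=o(N)$. By (16), (17) and $h(Y)\ge cN$,

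$$\frac\omega m\|Y^{>q}\|_F\le(1+o(1))\,h(Y).$$

Since $\frac dn\sqrt T\sqrt{q/m}=O(T^{-1/12})$, we conclude from (6), (13) and (14) that

$$\frac dn\operatorname{tr}(\Xi^\top Y)\le\frac dn\big(\|\Xi\|_F\|Y^{>q}\|_F+\|\Xi\|\,\|Y^{\le q}\|_*\big)\le\big((1+\varepsilon)^{-3/2}+o(1)\big)h(Y).$$

On the other hand, the coupling gives

$$\frac dn\sum_t\|P_t^\perp YP_t'^\perp\|_*\ge(1+\varepsilon/10)^{-2}h(Y).$$

Hence $D(Y)>0$ for every $Y\ne0$ once $T$ is large. ∎
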